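# BOOLEAN COMPRESSED SENSING: EXACT THRESHOLDS FOR THE NOISY LP RELAXATION ON RANDOM DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Malioutov and Malyutov proposed to decode group tests by solving a linear program and rounding its fractional entries up, and asked how many tests this requires. We find the sharp threshold of their noisy decoder for Bernoulli and constant column weight designs, with symmetric noise and $K=N^\theta$ faulty items. As the regularization grows, the LP passes through an infinite sequence of phases, and we give the threshold in the interior of each. In phase $\ell$ a successful solution equals $1/\ell$ on almost all faulty items. These fractional solutions are essential. As the flip probability $\rho$ approaches $1/2$, the rounded LP attains the optimal order $(1-2\rho)^{-2}K\log N$, while an exact LP solution needs order $(1-2\rho)^{-3}K\log N$ tests on every design. We also show that the noiseless LP misses the counting bound whenever pools are drawn independently from any distribution and $2\le K=o(N)$. With dependent pools it attains that bound for $K=2$.

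**Index Terms**— group testing, compressed sensing, LP relaxation, phase transition

## 1. INTRODUCTION

Suppose that a few of many blood samples are infected, and that one assay can tell whether a mixture contains any infected sample. Non-adaptive group testing fixes all the mixtures in advance and infers the infected samples from the outcomes. The same problem appears in fault diagnosis, genetics and multiple access communication [1].

Finding the sparsest explanation of the outcomes is an integer program. By analogy with basis pursuit, Malioutov and Malyutov [2] relaxed it to a linear program (LP), with slack variables to absorb noise. They proved that the noiseless LP is exact on disjunct matrices, observed good performance in simulations, and left tight bounds on the number of tests as an open problem. The noisy LP has since been regarded as a heuristic without guarantees [3].

Our main result, Theorem 3, solves this problem for the noisy LP on two standard random designs. The usual approach to a relaxation is to ask when its solution is integral. Here that covers only the first of infinitely many phases. In the others the solution is fractional and still has exactly the right support. By shrinking its entries, the LP can use positive tests that contain several faulty items, which have no influence near the true integral vector.

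Section 2 fixes notation and reviews earlier work. Section 3 measures the cost of ignoring such tests in the noiseless problem. Section 4 treats the noisy problem, and Section 5 evaluates the thresholds.

## 2. COMBINATORIAL GROUP TESTING

The set $S$ of faulty items is a uniformly random $K$-subset of $\{1,\dots,N\}$, and $\mathbf x^*=\mathbf 1_S$. The other items are normal. Row $t$ of the binary $M\times N$ matrix $A$ is the pool of test $t$, and $L_t=(A\mathbf x^*)_t$ is its *load*. The outcome $y_t$ is $\mathbf 1\{L_t\ge1\}$, flipped independently with probability $\rho<1/2$. We write $\eta=1-2\rho$. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one.

For a fixed pool let $p_k=\Pr(L=k)$. The load is within $4K/N$ in total variation of a binomial variable with $K$ trials [4]. So if $K=o(N)$, then $(p_0,p_1)$ is within $o(1)$, uniformly over pools, of a point $(p,\psi_K(p))$, where

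$$\psi_K(p)=K\,(p^{1-1/K}-p). \tag{1}$$

The function $\psi_K(p)$ decreases in $K$ to $\psi_\infty(p)=-p\ln p$.

### 2.1. Required number of tests

Without noise, every decoder needs $(1-o(1))\log_2\binom NK$ tests. Malyutov showed that for fixed $K$, brute-force decoding attains this counting bound with independent random pools (see [1, 2]). With noise, the Shannon bound multiplies the requirement by a factor of order $\eta^{-2}$. Chen and Scarlett [5] found the exact information-theoretic thresholds of standard random designs under symmetric noise. Efficient decoders on spatially coupled designs match the threshold of the constant column design [6].

### 2.2. Recovery algorithms

**Separate testing of inputs (STI)** examines one item at a time. For $K=N^\theta$ it comes within a factor $\ln2$ of the Shannon bound as $\theta\to0$ [7].

**Definite defectives (DD)** discards items using negative tests, and then looks for positive tests with a single remaining item. Noisy versions are analyzed in [3, 8]. Our threshold resembles theirs in having separate conditions for extreme items and for the bulk.

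**LP decoders.** Aldridge [9] showed that the noiseless LP succeeds whenever DD does. He also bounded the rate of DD on Bernoulli designs by discounting tests with several faulty items, an idea that we use in Theorem 1. Chan et al. [10] gave sufficient conditions, without matching constants, for related LPs that take a value of $K$ as input.

### 2.3. Parallels with compressed sensing

Theorem 3 is a boolean counterpart of Wainwright's threshold for support recovery by the Lasso [11], where the solution also has the right support and shrunken values. Our Lemma 2 is an $\ell_1$ lower bound of the kind known for expander matrices [12]. It needs a separate proof because we apply it to vectors whose columns overlap heavily.

## 3. LP RELAXATION IN THE NOISELESS SETTING

For $\rho=0$ the relaxation of [2] is

$$\min \sum_i x_i\quad\text{such that}\quad 0\le \mathbf x\le 1,\quad (A\mathbf x)_t\ge1 \text{ if } y_t=1,\quad (A\mathbf x)_t=0\text{ if }y_t=0. \tag{2}$$

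We call it *exact* if $\mathbf x^*$ is its unique solution. If $\mathbf x^*$ is a sparsest explanation, then each faulty item is the only faulty item in some test. In that case $\mathbf x^*$ is the only feasible vector with support $S$, so rounding up gains nothing.

Define

$$g(p_0,p_1)=p_0\log_2\frac1{p_0}+p_1\log_2\Big(1+\frac{p_0}{p_1}\Big),\qquad R_K=\max_{0\le p\le1}g(p,\psi_K(p)).$$

For $p_0>0$ the function $g$ increases strictly in $p_1$, and $g(p,1-p)$ is the binary entropy. Since $\psi_2(p)<1-p$ for $p<1$, we have $R_K\le R_2<1$ for $K\ge2$. Numerically, $R_2\approx0.973$ and $R_\infty\approx0.947$.

**Theorem 1** *Let $2\le K=o(N)$, and draw the $M$ pools independently from an arbitrary distribution $\mu$ on subsets of the items. If (2) is exact w.h.p., then $\log_2\binom NK\le(R_K+o(1))M$.*

**Proof.** Adding tests preserves exactness. So does deleting tests of load at least 2. Indeed, if $\mathbf x\ne\mathbf x^*$ has cost at most $K$ and is feasible after the deletion, then $\mathbf x^*+\epsilon(\mathbf x-\mathbf x^*)$ was feasible before it, for small $\epsilon>0$.

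The counting bound gives $M\to\infty$, so we may draw a Poisson number of pools with mean $M'=M+M^{2/3}$. For each pool $P$ put $s_P=p_1/(p_0+p_1)$, with $s_P=0$ if $p_1=0$. Keep all tests of load 0 or 1, and keep each other test with probability $s_P$. The kept pools and their outcomes still determine $S$ w.h.p.

Given $S$, the numbers of kept negative and positive copies of the pools are independent Poisson variables. For pool $P$, in units of $M'\mu(P)$, their means are $(1,0)$, $(0,1)$ or $(0,s_P)$ according as the load is 0, 1 or larger.

The mutual information between these counts and $S$ is at most their average divergence from any fixed distribution. Choose independent Poisson variables with means $(p_0,s_P)$ in the same units. The divergence of $\mathrm{Poi}(a)$ from $\mathrm{Poi}(a')$ is $a\ln(a/a')-a+a'$ nats, so pool $P$ contributes exactly $M'\mu(P)\,g(p_0,p_1)$ bits on average. Now apply (1) and Fano's inequality. $\diamond$

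The independence of the pools cannot be dropped. The next construction uses staggered successive decoding, an idea from multiple access coding [13].

**Theorem 2** *For $K=2$ there are designs with $M=(2+o(1))\log_2N$ on which (2) is exact w.h.p.*

**Proof.** Fix large integers $G,W,H$, and put $q=1-2^{-1/2}$ and $Q=\lceil N^{1/H}\rceil$. Give the items distinct names $(u,m_1,\dots,m_H)$, with $1\le m_r\le Q$ and with labels $u\in\{1,\dots,G\}$ used as equally as possible. Set $m_r=1$ for all other integers $r$. Let $n$ be the least integer with $\log_2Q\le(1-2/W)\,nW^G/2$.

Use one test for each label, containing all items with that label. In addition, use a block of $n$ tests for each $\mathbf e\in\{0,\dots,W-1\}^G$ and each $s\in\{2-W,\dots,H\}$. In this block an item joins the tests of the pattern $X(s,\mathbf e,u,m_{s+e_u})$. The patterns are independent uniform subsets of size $\lfloor qn\rfloor$.

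With probability $1-1/G-o(1)$ the faulty items have distinct labels $u,u'$. Then w.h.p. their patterns in every block have intersection $(q^2+o(1))n$ and union $(1/2+o(1))n$. Any optimal $\mathbf x$ puts mass exactly 1 on each of the two labels.

We show by induction on $r$ that each item in the support of $\mathbf x$ has the same $m_r$ as the faulty item with its label. Take such an item with label $u$, and consider the blocks $(r-e_u,\mathbf e)$.

* Its pattern must lie in the union of the two true patterns. For a given wrong value of $m_r$ this has probability $2^{-n(a_1+o(1))}$, where $a_1=h(q)-h(2q)/2$ and $h$ is the binary entropy in bits.
* If $e_{u'}<e_u$, then by induction all the mass of label $u'$ uses its true pattern. Every other positive test of the block must then contain all the mass of label $u$. So the item's pattern is determined outside the true pattern of $u'$. For a wrong value this has probability $2^{-n(a_2+o(1))}$, where $a_2=(1-q)h(q)$.

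For independent Bernoulli($q$) bits with $Y=X_1\vee X_2$, we have $a_1=I(X_1;Y)$ and $a_2=I(X_2;Y\mid X_1)$. Hence $a_1+a_2=1$. Each of the cases $e_{u'}<e_u$ and $e_{u'}\ge e_u$ covers at least a fraction $(1-1/W)/2$ of the vectors $\mathbf e$.

A wrong value therefore meets all these conditions with probability at most $2^{-(1-1/W)nW^G/2+o(n)}$. A union bound over the at most $2HQ$ choices of label, index and value completes the induction, so $\mathbf x=\mathbf x^*$.

Finally, $M/\log_2N\to2(H+W-1)/(H(1-2/W))$. Let $G$, $W$ and $H/W$ grow slowly. $\diamond$

## 4. LP RELAXATION IN THE NOISY SETTING

The noisy LP of [2] charges $\alpha$ per unit of slack. Eliminating the slack variables and putting $\lambda=1/\alpha$ gives

$$\min_{0\le\mathbf x\le1}\ \Phi(\mathbf x)=\lambda\sum_ix_i+\sum_tf_t\big((A\mathbf x)_t\big), \tag{3}$$

where $f_t(u)=u$ if $y_t=0$, and $f_t(u)=\max(1-u,0)$ if $y_t=1$. Rounding up as in [2] returns the support of a minimizer.

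### 4.1. The exact threshold

Fix $\theta\in(0,1)$, $\rho\in(0,1/2)$ and $\nu,c>0$. Put $K=\lceil N^\theta\rceil$, $B=\lceil K/\nu\rceil$ and $\Delta=\lceil c\ln N\rceil$. We use $\Delta$ blocks of $B$ tests, so

$$M\sim(c/\nu)\,K\ln N.$$

We treat two designs, each with an associated function $\varphi$.

* In the *Bernoulli design*, the entries of $A$ are independent and equal 1 with probability $1/B$. Here $\varphi(z)=z-1$.
* In the *constant column weight design*, each item independently joins one uniform test in each block. Here $\varphi(z)=\ln z$.

For a bounded random variable $Z$ let

$$J(Z,a)=\sup_{s\ge0}\big[sa-\varphi(\mathbb E e^{sZ})\big].$$

The phase boundaries are

$$\tau_\ell=(1-\rho)\Pr(\mathrm{Poi}(\nu)<\ell)-\rho,\qquad \ell=0,1,\dots$$

They increase from $-\rho$ to $\eta$. Assume that $\lambda/\Delta\to\tau$ and that $\tau_{\ell-1}<\tau<\tau_\ell$ for some $\ell\ge1$. A fixed $\alpha$ corresponds to $\tau=0$. Put

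$$d=\tau_\ell-\tau_{\ell-1},\qquad b=(\tau-\tau_{\ell-1})/d\in(0,1).$$

For $a\in[0,1]$ define the test weight

$$w_a(y,L)=\begin{cases}-1,&y=0,\\ 1,&y=1,\ L<\ell,\\ a,&y=1,\ L=\ell,\\ 0,&y=1,\ L>\ell.\end{cases}$$

Let $V_a$ be this weight when $L\sim\mathrm{Poi}(\nu)$ and $y$ is its noisy outcome. Let $U_a$ be the same weight when $L\sim1+\mathrm{Poi}(\nu)$. They describe a test of a normal item and of a faulty item, respectively. Note that $\mathbb EU_0=\tau_{\ell-1}$, $\mathbb EU_b=\tau$ and $\mathbb EU_1=\tau_\ell$.

**Theorem 3** *For either design, under the assumptions above, let*

$$c^*=\max\left\{\frac{\theta}{J(-U_1,-\tau)},\ \frac1{J(V_0,\tau)},\ \frac{1-\theta}{J(V_b,\tau)}\right\}, \tag{4}$$

*with $1/0=\infty$.*

*(a) If $c>c^*$, then w.h.p. every minimizer of (3) has support $S$. It is at least $1/\ell$ on every faulty item and equals $1/\ell$ on all but $o(K)$ of them. In particular it equals $\mathbf x^*$ when $\ell=1$.*

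*(b) If $c<c^*$, then w.h.p. no minimizer of (3) has support $S$.*

The three terms correspond to three kinds of error. One faulty item may leave the support, one normal item may enter it, or many normal items may jointly take mass from the faulty ones.

### 4.2. Properties of the random design

By symmetry we fix $S$. The *score* of item $i$ is $\sigma_a(i)=\sum_{t:A_{ti}=1}w_a(y_t,L_t)$. A test is *tight* if $y_t=1$ and $L_t=\ell$.

In both designs, $k$ specified entries all equal 1 with probability at most $B^{-k}$. So two columns share $r$ tests with probability at most $(\Delta/B)^r$. Hence there are constants $D$ and $r$ such that w.h.p.

$$\text{each column has at most } D\Delta \text{ ones, and any two share at most } r. \tag{5}$$

A *background* consists of the noise flips and the columns of $S\setminus S'$, where $S'$ is a fixed set of size at most $KN^{-\epsilon}$ for some $\epsilon>0$, possibly empty. Classify tests by their flip and by their background load, treating loads above $\ell$ as one class. The background is *regular* if, in every block, every class frequency is within $\Delta^{-2}$ of its limit. This fails with probability $N^{-\omega(1)}$, by Hoeffding's inequality for the Bernoulli design and McDiarmid's for the other.

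Fix a regular background and give each class a weight, with limiting distribution $Z$. The total weight $\Sigma$ of an independent column satisfies

$$\ln\mathbb Ee^{s\Sigma}=\Delta\,\varphi(\mathbb Ee^{sZ})+o(\Delta).$$

By Chernoff's bound, deviations of order $\Delta$ from $\Delta\mathbb EZ$ have probability $N^{-\Omega(1)}$. If $\Pr(Z=1)>0$ and $a<1$, then $J(Z,\cdot)$ is continuous at $a$, and the Gärtner–Ellis theorem [14] gives

$$\Pr\big(\Sigma\ge a\Delta+o(\Delta)\big)=N^{-cJ(Z,a)+o(1)}. \tag{6}$$

This applies to $V_0$ and $V_b$ for normal items, and to $-U_1$ for a faulty item left out of the background.

For constants $\kappa_1,\kappa_2>0$ define the exceptional sets

$$T=\{j\in S:\ |\sigma_a(j)-\Delta\mathbb EU_a|>\kappa_2\Delta\text{ for }a=0\text{ or }a=1\},$$
$$T'=\{i\notin S:\ \sigma_b(i)>(\tau-\kappa_1)\Delta\}.$$

Every $j\in S\setminus T$ satisfies $|\sigma_b(j)-\tau\Delta|\le\kappa_2\Delta$. It lies in $\sigma_1(j)-\sigma_0(j)\ge(d-2\kappa_2)\Delta$ tight tests. We use $T'$ only when

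$$c\,J(V_b,\tau-2\kappa_1)>1-\theta. \tag{7}$$

**Lemma 1** *Let $E=T$, or let $E=T\cup T'$ and assume (7). There is a constant $C$ such that w.h.p. $|E|=o(K)$ and every item $i$ lies in at most $C$ tests that meet $E\setminus\{i\}$.*

**Proof.** Let $E^+\supseteq E$ be obtained by relaxing the defining inequalities by $4r$. The tail bounds give $\mathbb E|E^+|\le KN^{-2\epsilon}$ for some $\epsilon>0$. So w.h.p. $|E^+|\le KN^{-\epsilon}$.

For an item $i$, delete its column, keep the flips, and recompute the outcomes and the other scores. Let $E_i$ be the resulting exceptional set, with the inequalities relaxed by $2r$. Under (5) each score changes by at most $2r$, so $E\setminus\{i\}\subseteq E_i\subseteq E^+$. Thus w.h.p. every $E_i$ meets at most $D\Delta KN^{-\epsilon}$ tests.

The set of tests meeting $E_i$ is independent of column $i$. When it has at most this size, column $i$ contains $C$ of them with probability at most $(D\Delta KN^{-\epsilon}/B)^C$. This is below $N^{-2}$ for large $C$. A union bound over $i$ finishes the proof. $\diamond$

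Call a faulty item *rich* if it lies in at least $d\Delta/2$ tight tests.

**Lemma 2** *There is $\gamma=\gamma(\rho,\nu,\ell)>0$ such that w.h.p. every real vector $\mathbf z$ supported on rich items satisfies*

$$\sum_{t\text{ tight}}|(A\mathbf z)_t|\ge\gamma\Delta\|\mathbf z\|_1.$$

**Proof.** We first show that, for some $\gamma_1>0$, the following holds w.h.p.

$(*)$ If $P,Q\subseteq S$ are disjoint, $P$ consists of rich items, and $|Q|\le\min(8\ell|P|,K/2)$, then at least $\gamma_1\Delta|P|$ tight tests meet $P$ and miss $Q$.

Put $\delta=d/(36\ell^2)$. The probability that some $k$-subset of $S$ has two members in each of $m=\lceil\delta\Delta k\rceil$ tests is at most

$$\binom Kk\binom Mm\Big(\frac kB\Big)^{2m}\le\Big(\frac{eK}k\Big)^k\Big(\frac{ek}{\delta B}\Big)^m.$$

For a small constant $\delta'>0$, the sum of these bounds over $1\le k\le\delta'K$ tends to zero.

Suppose that $9\ell|P|\le\delta'K$, and apply this to $P\cup Q$. The items of $P$ have at least $d\Delta|P|/2$ incidences with tight tests. At most $\ell\cdot\delta\Delta\cdot9\ell|P|=d\Delta|P|/4$ of these are in tests with a second member of $P\cup Q$. The remaining incidences give $(*)$.

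Now take fixed sets with $9\ell|P|>\delta'K$. The expected number of tight tests is $(1+o(1))d\Delta K/\ell$, and the faulty items in a tight test form a uniform $\ell$-subset of $S$. So the expected number that meet $P$ and miss $Q$ is at least $2^{-\ell}d\Delta|P|/\ell$. By Hoeffding's or McDiarmid's inequality, the count falls below half its mean with probability $e^{-\Omega(M)}$. There are at most $3^K$ pairs and $M/K\to\infty$, which proves $(*)$.

Let $n(a)=|\{j:|z_j|>a\}|$, and call $a>0$ *good* if $n(a/(2\ell))\le4\ell\,n(a)$. The other values of $a$ contribute at most half of $\int_0^\infty n(a)\,da=\|\mathbf z\|_1$.

Fix a good $a$. Changing the sign of $\mathbf z$ if necessary, $P=\{j:z_j>a\}$ has at least $n(a)/2$ elements. Let $Q=\{j:z_j<-a/(2\ell)\}$, so that $|Q|\le8\ell|P|$.

* If $|Q|\le K/2$, apply $(*)$ to $(P,Q)$. The resulting tests have $(A\mathbf z)_t>a/2$.
* Otherwise apply $(*)$ to $(Q,\{j:z_j>0\})$. The resulting tests have $(A\mathbf z)_t<-a/(2\ell)$.

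In both cases at least $\gamma_1\Delta\,n(a)/2$ tight tests have $|(A\mathbf z)_t|>a/(2\ell)$. Integrating over good $a$ proves the lemma with $\gamma=\gamma_1/(8\ell)$. $\diamond$

### 4.3. The shape of the LP solution

Let $\mathbf x^\circ=\mathbf 1_S/\ell$. We next show that the exceptional items do not disturb any other coordinate.

**Lemma 3** *Given $\kappa_1>0$, the following holds w.h.p. for every sufficiently small fixed $\kappa_2>0$.*

*(a) Every minimizer of $\Phi$ among vectors supported in $S$ agrees with $\mathbf x^\circ$ outside $T$.*

*(b) Under (7), every minimizer of (3) agrees with $\mathbf x^\circ$ outside $T\cup T'$.*

**Proof.** Let $E=T$ in (a) and $E=T\cup T'$ in (b). Given a minimizer $\mathbf x$, let $\mathbf x'$ equal $\mathbf x$ on $E$ and $\mathbf x^\circ$ elsewhere. Put $\mathbf z=\mathbf x-\mathbf x'$ and $\beta=\min(b,1-b,\kappa_1/(2D))$. From the form of $f_t$,

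$$f_t(L_t/\ell+v)-f_t(L_t/\ell)\ge-w_b(y_t,L_t)\,v+\beta|v|\,\mathbf 1\{t\text{ tight}\}.$$

For tests that miss $E$ we have $(A\mathbf x')_t=L_t/\ell$, and we apply this with $v=(A\mathbf z)_t$. For the other tests, the same lower bound on the increment holds after subtracting $3|v|$, because $f_t$ is 1-Lipschitz. Since $\mathbf z$ vanishes on $E$, Lemma 1 gives

$$\Phi(\mathbf x)-\Phi(\mathbf x')\ge\sum_iz_i\big(\lambda-\sigma_b(i)\big)+\beta\sum_{t\text{ tight}}|(A\mathbf z)_t|-3C\|\mathbf z\|_1.$$

Take $\kappa_2<\min(\beta\gamma,d/4)$, so that $\mathbf z_S$ is supported on rich items. By Lemma 2 and (5), the sum over tight tests is at least $\gamma\Delta\|\mathbf z_S\|_1-D\Delta\|\mathbf z_{S^c}\|_1$. Also $\mathbf z_{S^c}\ge0$, and it vanishes in case (a). Hence

$$\Phi(\mathbf x)-\Phi(\mathbf x')\ge(\beta\gamma-\kappa_2-o(1))\Delta\|\mathbf z_S\|_1+(\kappa_1/2-o(1))\Delta\|\mathbf z_{S^c}\|_1.$$

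The left side is at most zero, so $\mathbf z=0$. $\diamond$

### 4.4. Proof of Theorem 3

Call a test of item $i$ *clean* if it contains no member of $E\setminus\{i\}$. By Lemma 1, all but $C$ tests of each item are clean. By Lemma 3, the other items of a clean test take the values given by $\mathbf x^\circ$.

**Part (a).** Choose $\kappa_1$ so small that (7) holds and

$$cJ(-U_1,-\tau-2\kappa_1)>\theta,\qquad cJ(V_0,\tau-2\kappa_1)>1.$$

By (6) and a union bound, w.h.p. $\sigma_1(j)\ge(\tau+\kappa_1)\Delta$ for all $j\in S$, and $\sigma_0(i)\le(\tau-\kappa_1)\Delta$ for all $i\notin S$. Take $E=T\cup T'$, and let $\mathbf x$ be a minimizer.

Suppose that $x_i>0$ for a normal item $i$. Its clean tests have $(A\mathbf x)_t>L_t/\ell$, so the left derivative of $f_t$ is at least $-w_0(y_t,L_t)$. The left derivative of $\Phi$ in $x_i$ is then at least $\lambda-\sigma_0(i)-2C>0$, a contradiction.

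Suppose that $x_j<1/\ell$ for a faulty item $j$. Its clean tests have $(A\mathbf x)_t<L_t/\ell$, so the right derivative of $f_t$ is at most $-w_1(y_t,L_t)$. The right derivative of $\Phi$ in $x_j$ is then at most $\lambda-\sigma_1(j)+2C<0$, again a contradiction. Together with Lemmas 1 and 3, this proves (a).

**Part (b).** Take $E=T$. A minimizer $\mathbf x$ with support $S$ agrees with $\mathbf x^\circ$ outside $T$, by Lemma 3(a). One of the following cases applies, and each gives a descent direction. In each, $\kappa$ and $\epsilon$ are small positive constants.

*Case 1: $cJ(-U_1,-\tau+\kappa)<\theta-\epsilon$.* Fix $S'\subseteq S$ of size $\lfloor KN^{-\epsilon}\rfloor$. For $j\in S'$, compute $\sigma_1(j)$ with the other members of $S'$ removed. This can only increase the score, because the outcomes of the tests of $j$ are unchanged and $w_1$ is non-increasing in the load.

Given the background, these upper bounds are independent. By (6), w.h.p. some $j$ has $\sigma_1(j)\le(\tau-\kappa)\Delta$. Since $x_j>0$, its clean tests with $L_t>\ell$ have $(A\mathbf x)_t>1$. So the left derivative of $\Phi$ in $x_j$ is at least $\lambda-\sigma_1(j)-2C>0$.

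*Case 2: $cJ(V_0,\tau+\kappa)<1$.* Given the background with $S'=\emptyset$, the normal columns are independent. By (6), w.h.p. some normal $i$ has $\sigma_0(i)\ge(\tau+\kappa)\Delta$. The right derivative of $\Phi$ in $x_i$ is at most $\lambda-\sigma_0(i)+2C<0$.

*Case 3: $cJ(V_b,\tau+\kappa)<1-\theta-\epsilon$.* Condition on a regular background with $S'=\emptyset$, and let

$$F=\{i\notin S:\ \sigma_b(i)\ge(\tau+\kappa)\Delta\}.$$

The number $n_t$ of members of $F$ in a tight test $t$ is binomial. Forcing a column to contain $t$ changes its score by at most 2, so (6) gives $\mathbb En_t\ge N^{\epsilon/2}$.

These means agree up to a factor $1+o(1)$. For the Bernoulli design they are equal by symmetry. For the other design, the weight probabilities in each of the remaining $\Delta-1$ blocks are within a factor $1+O(\Delta^{-2})$ of those of $V_b$. Chernoff's bound now gives a number $\bar n$ such that w.h.p. $n_t=(1+o(1))\bar n$ for all tight $t$.

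Consider the feasible direction

$$\mathbf v=(\ell/\bar n)\mathbf 1_F-\mathbf 1_{S\setminus T},$$

and let $m=\ell|F|/\bar n$. There are $(1+o(1))d\Delta K/\ell$ tight tests, and the sum of $n_t$ over them is at most $D\Delta|F|$. So $m\ge(d/D-o(1))K$.

On a test that misses $T$, the derivative of its loss along $\mathbf v$ is at most

$$-w_b(y_t,L_t)(A\mathbf v)_t+|(A\mathbf v)_t|\,\mathbf 1\{t\text{ tight}\}.$$

If such a test is tight, then $(A\mathbf v)_t=\ell n_t/\bar n-\ell=o(1)$. On a test that meets $T$, the same bound holds with last term $2|(A\mathbf v)_t|$. The derivative of $\Phi$ along $\mathbf v$ is therefore at most

$$\sum_iv_i\big(\lambda-\sigma_b(i)\big)+o(M)+2C(m+K)\le-(\kappa-o(1))\Delta m+(\kappa_2+o(1))\Delta K.$$

This is negative if we choose $\kappa_2<\kappa d/D$. $\diamond$

### 4.5. Remarks on rounding

At high noise, no choice of matrix can make up for leaving out the rounding step.

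**Theorem 4** *Fix $\rho\in(0,1/2)$.*

*(a) Let $2\le K=o(N)$ and let the design be arbitrary. Suppose that w.h.p. $\mathbf x^*$ is the unique minimizer of (3) for some $\lambda>0$, which may depend on the data. Then $M\ge(\rho^2/2-o(1))\,\eta^{-3}\ln\binom NK$.*

*(b) For $K=\lceil N^\theta\rceil$, a constant column weight design with $M\le46\,\eta^{-3}K\ln N$ makes $\mathbf x^*$ the unique minimizer w.h.p., with $\lambda=1$.*

*(c) For $K=\lceil N^\theta\rceil$ and a suitable $\lambda$, a constant column weight design with $M\le105\,\eta^{-2}K\ln N$ gives every minimizer support $S$ w.h.p.*

**Proof.** (a) Scaling $\mathbf x^*$ down cannot decrease $\Phi$. So w.h.p.

$$\sum_t\big[\mathbf 1\{y_t=1,L_t=1\}-\mathbf 1\{y_t=0\}\min(L_t,2)\big]\ge0.$$

The summands are bounded, so taking expectations gives

$$\sum_t\big[\eta\Pr(L_t=1)-2\rho\Pr(L_t\ge2)\big]\ge-o(M).$$

Let $a_t=\Pr(L_t\ge1)$. Since $1-p-\psi_2(p)=(1-\sqrt p)^2$, equation (1) gives $\Pr(L_t\ge2)\ge a_t^2/4-o(1)$. By Jensen's inequality, the average of the $a_t$ is at most $2\eta/\rho+o(1)$.

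Comparing $y_t$ with the outcome of an empty test shows that it carries at most $a_t\eta\ln\frac{1-\rho}{\rho}\le a_t\eta^2/\rho$ nats about $S$. Minimizing the loss subject to $\sum_ix_i=K$ recovers $S$ w.h.p., so Fano's inequality proves the claim.

For (b) and (c) we use Hoeffding's lemma: when $\varphi=\ln$, $|Z|\le1$ and $a\ge\mathbb EZ$, we have $J(Z,a)\ge(a-\mathbb EZ)^2/2$.

(b) Take $\nu=\eta/2$ and $\lambda=1$, so $\tau=0$. Then $\tau_1\ge\eta/2$, so $\ell=1$. Also $\mathbb EV_a\le-\eta(1-\nu)e^{-\nu}\le-0.3\eta$ for every $a$. Hence $c^*<22.3\,\eta^{-2}$, and Theorem 3 applies.

(c) Take $\nu=\ln2$. The outcomes are then balanced, so $\mathbb EV_a\le0$. Since $\Pr(\mathrm{Poi}(\nu)=k)\ge e^{-\nu}\Pr(\mathrm{Poi}(\nu)\ge k)$, we have $\tau_\ell-\tau_{\ell-1}\ge(\eta-\tau_{\ell-1})/2$.

Choose the first $\ell$ with $\tau_\ell\ge\eta/3$. The interval $(\max(\tau_{\ell-1},0),\tau_\ell)$ has length at least $\eta/3$. Let $\tau$ be its midpoint. All three denominators in (4) are then at least $\eta^2/72$, and $72/\ln2<105$. $\diamond$

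## 5. NUMERICAL COMPARISON

We evaluate (4) at $\nu=\ln2$. With a fixed $\alpha$, the LP is in the integral phase for $\rho<1/3$. For $1/3<\rho<0.458$ it is in the second phase, where almost all faulty items receive the value $1/2$.

Now take $\rho=0.05$, the noise level used in [2]. The table gives $M/(K\log_2N)$ at the threshold, in the limit $\theta\to0$. These are evaluations of the formulas, not simulations.

| Decoder | Design | $M/(K\log_2N)$ |
|---|---|---|
| LP, $\alpha=1$ | Bernoulli | 4.02 |
| LP, $\alpha=1$ | constant column weight | 3.50 |
| Rounded LP, then $\tau\uparrow\eta$ | constant column weight | 2.02 |
| STI (sufficient, [7]) | Bernoulli | 2.02 |
| Shannon bound | any | 1.40 |

In the small experiments of [2], the LP with $\alpha=1$ did better than STI. In this limit the order is reversed. Tuning $\alpha$ closes the gap on the constant column weight design, by moving the LP into the fractional phases.

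## 6. CONCLUSION

We found the sharp threshold of the noisy LP relaxation with rounding on two standard random designs, and showed that rounding improves the dependence on the noise from cubic to quadratic. Theorem 3 does not cover the boundary values $\tau=\tau_\ell$, and we have not determined the best design for the rounded LP. Without noise, the LP misses the counting bound on independent pools and attains it for $K=2$ on dependent ones. We have not settled whether dependent pools allow it to attain that bound for $K\ge3$.
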